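\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tE}{\tilde{\mathcal{E}}}

\begin{document}

\title{A Short Proof of the Two-level MGRIT Bound for Space-fractional
Diffusion Equations with Variable Crank--Nicolson Steps}
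\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Yue, Shu, Xu, Bu and Pan for two-level
multigrid-reduction-in-time (MGRIT) with FCF-relaxation. The setting is Crank--Nicolson stepping on both
levels, with symmetric positive definite mass and stiffness matrices and an arbitrary temporal partition.
We first obtain the bound, with its original constant, from a one-step recurrence, an elementary scalar
inequality and the triangle inequality. It holds in the Euclidean norm under the unitary diagonalization
assumed by those authors, and in the mass-matrix norm without that assumption. Next, the same argument gives
their residual bound after the first iteration. Finally, an example shows that the Euclidean error bound
can fail when the assumption is dropped.
\end{abstract}

\section{Introduction}
\label{sec1}

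Fractional derivatives in space describe diffusion with long jumps, and their nonlocality makes each
implicit time step expensive. We consider the space-fractional diffusion equation (SFDE)
\begin{equation}\label{sfde}
  \frac{\partial u}{\partial t}=K_x\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}
  +K_y\frac{\partial^{2\gamma}u}{\partial|y|^{2\gamma}}+f\quad\mbox{in }\Omega\times(0,T],
  \qquad u|_{\partial\Omega}=0,\qquad u|_{t=0}=\psi_0,
\end{equation}
where $\Omega$ is a rectangle, $K_x,K_y>0$, $\beta,\gamma\in(1/2,1)$, and the spatial derivatives are of
Riesz type.

Parareal \cite{LMT} and multigrid-reduction-in-time (MGRIT) \cite{FFKMS} distribute the time steps of such a
problem over many processors. For constant steps, two-level bounds were obtained one eigenmode at a time by
Gander and Vandewalle \cite{GV} and by Dobrev et al.\ \cite{DKPS}. Yue, Shu, Xu, Bu and Pan
\cite[Theorem 3.1]{YSXBP} extended the bound of \cite{DKPS} to a space-time finite element (FE) scheme for
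\eqref{sfde} with variable steps, taking the propagators to be diagonalized by one unitary matrix. Their proof
solves the coarse problem in closed form, lists the entries of a triangular error matrix $\mathcal{J}$, and
applies $\|\mathcal{J}\|_2^2\le\|\mathcal{J}\|_1\|\mathcal{J}\|_\infty$. Southworth \cite{S} derived tight
bounds through pseudoinverses and used norms induced by an eigenbasis. Following him, Yue et al.\
\cite{YPZWST} removed the unitary assumption. They obtained a different bound from a tridiagonal matrix and
Gershgorin's theorem, under invertibility and approximation conditions. Southworth et al.\ \cite{SMHD}
simplified the pseudoinverse approach and expressed the norm of the error propagator, also for variable
steps, through the smallest singular value of a block bidiagonal matrix. That singular value must still be
estimated to reach an explicit constant.

Our aim is to prove the theorem of \cite{YSXBP}, with the same constant, without forming an error matrix or
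estimating a singular value. The error obeys a one-step recurrence, which is the overlapping form of parareal
found by Gander, Kwok and Zhang \cite{GKZ}. Estimating such recurrences at each time point is customary in
parareal theory \cite{GH}. We take Euclidean norms over initial segments of the time grid, and the required
geometric sum appears at once. The only other ingredient is an inequality between several Crank--Nicolson
steps and one step of the same total length. It justifies a step for which \cite{YSXBP} gives no argument,
and we have not seen it used in the MGRIT literature. The reduction to eigenmodes and the choice of norm
are taken from \cite{DKPS,S}.

The paper is arranged as follows. Section \ref{sec2} recalls the scheme. Section \ref{sec3} states the
algorithm and proves the error and residual bounds. Section \ref{sec4}, which the proofs do not use, tests
the hypotheses on two examples, and Section \ref{sec5} concludes. All references to \cite{YSXBP} concern
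its arXiv version.

\section{The fully discrete scheme for SFDEs}
\label{sec2}

This section records what we need about the discretization. Let $0=t_0<t_1<\cdots<t_N=T$ be any partition,
and put $\tau_j=t_j-t_{j-1}$. The scheme of \cite{YSXBP} uses linear elements on a uniform triangulation of
$\Omega$, with continuous piecewise linear trial functions and piecewise constant test functions in time.
It is the Crank--Nicolson recursion
\begin{equation}\label{scheme}
  \Big(\cM+\frac{\tau_j}{2}\cS\Big)\cU_j=\Big(\cM-\frac{\tau_j}{2}\cS\Big)\cU_{j-1}+\cF_j,
  \qquad j=1,\dots,N,
\end{equation}
where $\cU_0$ is given, $\cF_j$ is the load vector, $\cM$ is the $n\times n$ mass matrix and
$\cS=K_x\cA_x^\beta+K_y\cA_y^\gamma$ is the stiffness matrix. Our theorems use only that $\cM$ and $\cS$ are
symmetric positive definite (SPD).

\begin{remark}
The mass matrix is a Gram matrix, and $\cS$ comes from a symmetric bilinear form. Its definiteness follows
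from the identity
$(D_L^\beta v,D_R^\beta v)_{L^2(\mathbb{R})}=\cos(\beta\pi)\|D_L^\beta v\|^2_{L^2(\mathbb{R})}$
for the left and right Riemann--Liouville derivatives of $v\in H^\beta(\mathbb{R})$ \cite{ER}.
Indeed, if $v_h\ne0$ is an FE function with coefficient vector $\mathbf{v}$, extended by zero, then
$\mathbf{v}^T\cS\mathbf{v}=K_x\|{}_xD_L^\beta v_h\|^2_{L^2(\mathbb{R}^2)}
+K_y\|{}_yD_L^\gamma v_h\|^2_{L^2(\mathbb{R}^2)}>0$.
\end{remark}

The matrix $\cL=\cM^{-1}\cS$ is similar to the SPD matrix $\cM^{-1/2}\cS\cM^{-1/2}$. Hence there is a matrix
$\cX$ with
\begin{equation}\label{diag}
  \cX^{-1}\cL\cX=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_\omega>0 .
\end{equation}
For any such $\cX$, real or complex, and any block vector $\cV=(\cV_k)_k$, define
\[
  \|\cV\|_\cX^2=\sum_k\|\cX^{-1}\cV_k\|_2^2 .
\]
If $\cX$ is unitary, as in \cite[Eq.~(3.5)]{YSXBP}, this is the Euclidean norm. One may always take
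$\cX=\cM^{-1/2}\mathcal{Q}$, where $\mathcal{Q}$ is orthogonal and diagonalizes $\cM^{-1/2}\cS\cM^{-1/2}$.
This choice gives the mass-matrix norm $\|\cV\|_\cM^2=\sum_k\cV_k^T\cM\cV_k$, which measures each FE function
in $L^2(\Omega)$.

\section{Two-level MGRIT and its convergence analysis}
\label{sec3}

In this section we describe one iteration and estimate its effect on the error and on the residual.

\subsection{The two-level algorithm}

Let $N=mN_c$ with $m\ge2$. We take $N_c\ge2$, since for $N_c=1$ one iteration is exact. The indices
$0,m,\dots,N$ are called C-points and the others F-points. With
\[
  R(z)=\frac{1-z}{1+z},\qquad \tilde\tau_k=t_{km}-t_{(k-1)m},
\]
the fine propagators, the coarse propagators and the products over coarse intervals are
\begin{equation}\label{prop}
  \Psi_j=R(\tau_j\cL/2),\qquad \Psi^\Delta_k=R(\tilde\tau_k\cL/2),\qquad
  \cB_k=\Psi_{km}\cdots\Psi_{(k-1)m+1}.
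\end{equation}
The scheme \eqref{scheme} is a system $\cA\cU=\cG$ with block rows $\cU_0=\cG_0$ and
$\cU_j-\Psi_j\cU_{j-1}=\cG_j$. To relax an approximation $\cV$ at $j$ means to replace $\cV_j$ by
$\Psi_j\cV_{j-1}+\cG_j$, or by $\cG_0$ if $j=0$. F-relaxation does this at the F-points in increasing order,
and C-relaxation does it at the C-points.

\begin{Algorithm}\label{alg}
One two-level iteration with FCF-relaxation.
\begin{description}
  \item[Step 1] Perform an F-, a C- and another F-relaxation on $\cV$.
  \item[Step 2] Evaluate $\rho=\cG-\cA\cV$ at the C-points.
  \item[Step 3] Compute $\cW_0=\rho_0$ and $\cW_k=\Psi^\Delta_k\cW_{k-1}+\rho_{km}$ for $k=1,\dots,N_c$.
  \item[Step 4] Add $\cW_k$ to $\cV_{km}$ for every $k$, and perform an F-relaxation.
\end{description}
\end{Algorithm}

\subsection{Convergence analysis}

Let $\cE=\cU-\cV$ be the error before the iteration and $\tE$ the error after it, and let $\cE_C$ and
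$\tE_C$ be their restrictions to the C-points. The first lemma is the recurrence of \cite{GKZ}, written for
errors.

\begin{lemma}\label{lem-rec}
We have $\tE_0=\tE_m=0$ and
\begin{equation}\label{rec}
  \tE_{km}=\Psi^\Delta_k\tE_{(k-1)m}+(\cB_k-\Psi^\Delta_k)\cB_{k-1}\cE_{(k-2)m},\qquad k=2,\dots,N_c.
\end{equation}
\end{lemma}

\begin{proof}
Relaxing at $j$ replaces the error at $j$ by $\Psi_j$ times the error at $j-1$, or by zero if $j=0$.
After Step 1, the errors at the C-points are therefore $\cD_0=0$ and $\cD_k=\cB_k\cE_{(k-1)m}$, and the
residuals there are $\rho_0=0$ and $\rho_{km}=\cD_k-\cB_k\cD_{k-1}$. Since $\tE_{km}=\cD_k-\cW_k$, Step 3
gives $\tE_0=0$ and
\[
  \tE_{km}=\cB_k\cD_{k-1}-\Psi^\Delta_k\cW_{k-1}
  =\Psi^\Delta_k\tE_{(k-1)m}+(\cB_k-\Psi^\Delta_k)\cD_{k-1},\qquad k\ge1. \qedhere
\]
\end{proof}

The second lemma fixes the sign of the eigenvalues of $\cB_k-\Psi^\Delta_k$. It uses the splitting into even
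and odd terms familiar from the addition formula for $\tanh$.

\begin{lemma}\label{lem-sign}
If $z_1,\dots,z_m\ge0$, then $R(z_1)\cdots R(z_m)\ge R(z_1+\cdots+z_m)$.
\end{lemma}

\begin{proof}
Write $\prod_j(1\pm z_j)=P\pm Q$, where $P\ge1$ collects the monomials of even degree and $Q$ those of odd
degree. Each monomial of $Q$ is a monomial of $P$ times some $z_j$, so $Q\le P\sum_jz_j$. As $R$ decreases on
$[0,\infty)$, we get $\prod_jR(z_j)=R(Q/P)\ge R(\sum_jz_j)$.
\end{proof}

The eigenvalues of $\Psi_j$ and $\Psi^\Delta_k$ are $\lambda_\omega^{(j)}=R(\tau_j\sigma_\omega/2)$ and
$\mu_\omega^{(k)}=R(\tilde\tau_k\sigma_\omega/2)$, and they lie in $(-1,1)$. As in \cite{YSXBP}, put
$\lambda^\dagger_\omega=\max_j|\lambda_\omega^{(j)}|$, $\mu^\ddagger_\omega=\min_k\mu_\omega^{(k)}$,
$\mu^*_\omega=\max_k|\mu_\omega^{(k)}|$ and
\begin{equation}\label{theta}
  \theta=\max_\omega\bigg\{(\lambda^\dagger_\omega)^m\,\big|(\lambda^\dagger_\omega)^m-\mu^\ddagger_\omega\big|\,
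  \frac{1-(\mu^*_\omega)^{N_c-1}}{1-\mu^*_\omega}\bigg\}.
\end{equation}
The unitary case of the following result is Theorem 3.1 of \cite{YSXBP}.

\begin{theorem}\label{thm-err}
Let $\cM$ and $\cS$ be SPD and let $\cX$ satisfy \eqref{diag}. For every temporal partition and every error
$\cE$, Algorithm \ref{alg} with the propagators \eqref{prop} satisfies
\[
  \|\tE_C\|_\cX\le\theta\,\|\cE_C\|_\cX .
\]
In particular $\|\tE_C\|_\cM\le\theta\|\cE_C\|_\cM$, and $\|\tE_C\|_2\le\theta\|\cE_C\|_2$ if $\cX$ can be
chosen unitary.
\end{theorem}

\begin{proof}
Fix $\omega$ and omit it from the notation. Let $e_k$ and $\tilde e_k$ be the $\omega$-th entries of
$\cX^{-1}\cE_{km}$ and $\cX^{-1}\tE_{km}$, and let $s_k=\lambda^{(km)}\cdots\lambda^{((k-1)m+1)}$ be the
corresponding eigenvalue of $\cB_k$. A coarse step is the sum of its fine steps, so Lemma \ref{lem-sign} gives
\begin{equation}\label{chain}
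  \mu^\ddagger\le\mu^{(k)}\le s_k\le|s_k|\le(\lambda^\dagger)^m .
\end{equation}
With $c=(\lambda^\dagger)^m\big((\lambda^\dagger)^m-\mu^\ddagger\big)$, Lemma \ref{lem-rec} now yields
\[
  \tilde e_0=\tilde e_1=0,\qquad |\tilde e_k|\le\mu^*|\tilde e_{k-1}|+c\,|e_{k-2}|\quad(k\ge2).
\]
Let $a_p=\|(\tilde e_0,\dots,\tilde e_p)\|_2$. Taking Euclidean norms over $k=2,\dots,p$, we obtain from the
triangle inequality
\[
  a_1=0,\qquad a_p\le\mu^*a_{p-1}+c\,\|e\|_2\quad(p=2,\dots,N_c).
\]
Hence $\|\tilde e\|_2=a_{N_c}\le c\,\big(1+\mu^*+\cdots+(\mu^*)^{N_c-2}\big)\|e\|_2\le\theta\|e\|_2$.
Squaring and summing over $\omega$ completes the proof.
\end{proof}

\begin{remark}\label{rem-two}
For the FE scheme of Section \ref{sec2}, a Euclidean estimate also follows without the unitary assumption.
The element mass matrix of a triangle of area $\alpha$ has eigenvalues $\alpha/12$, $\alpha/12$ and
$\alpha/3$, and each interior node lies in six triangles of the same area. The spectrum of $\cM$ thus lies in
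$[\alpha/2,2\alpha]$. Applying Theorem \ref{thm-err} $l$ times in the mass-matrix norm shows that the error
after $l$ iterations satisfies $\|\cE^{(l)}_C\|_2\le2\,\theta^l\|\cE^{(0)}_C\|_2$.
\end{remark}

The same argument proves the residual bound \cite[Theorem 3.2]{YSXBP}. We do not need the commutation of the
error matrix with the Schur complement of $\cA$ that is invoked there.

\begin{theorem}\label{thm-res}
Under the hypotheses of Theorem \ref{thm-err}, suppose that $r=\cA\cE$ vanishes at the F-points, as it does
after any iteration of Algorithm \ref{alg}. Then $\tilde r=\cA\tE$ satisfies
$\|\tilde r\|_\cX\le\theta\|r\|_\cX$.
\end{theorem}

\begin{proof}
The new residual vanishes at the F-points and at $0$. In the notation of the proof of Lemma \ref{lem-rec},
$r_{km}=\cE_{km}-\cD_k$ for $k\ge0$, so $\rho_{km}=\cB_kr_{(k-1)m}$ for $k\ge1$. Thus $\cW_0=0$ and, for
$k\ge1$,
\[
  \cW_k=\Psi^\Delta_k\cW_{k-1}+\cB_kr_{(k-1)m},\qquad
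  \tilde r_{km}=\tE_{km}-\cB_k\tE_{(k-1)m}=(\cB_k-\Psi^\Delta_k)\cW_{k-1}.
\]
Fix $\omega$, and let $w_k$, $y_k$, $\tilde y_k$ be the $\omega$-th entries of $\cX^{-1}\cW_k$,
$\cX^{-1}r_{km}$, $\cX^{-1}\tilde r_{km}$. For $b_p=\|(w_0,\dots,w_p)\|_2$, the triangle inequality and
\eqref{chain} give
\[
  b_0=0,\qquad b_p\le\mu^*b_{p-1}+(\lambda^\dagger)^m\|y\|_2,\qquad
  \|\tilde y\|_2\le\big((\lambda^\dagger)^m-\mu^\ddagger\big)\,b_{N_c-1}.
\]
Hence $\|\tilde y\|_2\le\theta\|y\|_2$, and we square and sum over $\omega$.
\end{proof}

\section{Test problems for the hypotheses}
\label{sec4}

The two examples below explain why Lemma \ref{lem-sign} enters the proof and why the Euclidean statement
carries a hypothesis.

\subsection{Stability alone does not give the constant}

\begin{example}
Let $n=1$ and $m=N_c=2$. Replace \eqref{prop} by the stable propagators $\Psi_j=1/2$, $\Psi^\Delta_1=1/4$ and
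$\Psi^\Delta_2=1/2$. Then \eqref{theta} gives $\theta=0$, whereas \eqref{rec} gives $\tE_4=-\cE_0/16$.
\end{example}

So a proof with the constant \eqref{theta} must use more than stability and diagonalizability. The estimate
$|s_k-\mu^{(k)}|\le|(\lambda^\dagger)^m-\mu^\ddagger|$, implicit in \cite{YSXBP}, fails here. For
Crank--Nicolson steps it is supplied by \eqref{chain}.

\subsection{The Euclidean norm without unitary diagonalization}

\begin{example}
Take the FE scheme of Section \ref{sec2} with $\beta=3/4$, four subintervals in $x$ and two in $y$, so that
$n=3$. Let $m=2$. There is a constant step $\tau$ such that, for all sufficiently large $N_c$ and $T=N\tau$,
some error with $\cE_0=0$ satisfies $\|\tE_C\|_2>\theta\|\cE_C\|_2$.
\end{example}

\begin{proof}
By the matrix entries listed in \cite[Section 2]{YSXBP}, $\cM$ is a multiple of
$\operatorname{tridiag}(1,6,1)$, and $\cS$ is a symmetric Toeplitz matrix with first row $(d_0,d_1,d_2)$,
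where $d_2$ is a nonzero multiple of $58+40\sqrt2-66\sqrt3\ne0$. The vector $(1,0,-1)^T$ is an eigenvector of
both matrices; let $\sigma_3$ be its eigenvalue for $\cL$. On its orthogonal complement, in the orthonormal
basis $(1,0,1)^T/\sqrt2$, $(0,1,0)^T$, they are multiples of
\[
  \begin{pmatrix}6&\sqrt2\\ \sqrt2&6\end{pmatrix}\qquad\mbox{and}\qquad
  \begin{pmatrix}d_0+d_2&\sqrt2\,d_1\\ \sqrt2\,d_1&d_0\end{pmatrix}.
\]
These do not commute, since $d_2\ne0$. So $\cL$ is not symmetric on this plane. Its eigenvalues
$\sigma_1,\sigma_2$ there are therefore distinct, and its real eigenvectors $v_1,v_2$ are not orthogonal.

The step is constant, so we drop the time indices. For $\varepsilon=\pm1$ let
$J_\varepsilon=(I-\varepsilon\Psi^\Delta)^{-1}(\Psi^2-\Psi^\Delta)\Psi^2$. Its eigenvalues
$g^\varepsilon_\omega$ are
\[
  g^+_\omega=\frac{z^2(1-z)^2}{(1+z)^4},\qquad g^-_\omega=\frac{2z^3(1-z)^2}{(1+z)^4},\qquad
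  z=\frac{\tau\sigma_\omega}{2},
\]
and $\theta\le g:=\max_{\omega,\varepsilon}g^\varepsilon_\omega$ for every $N_c$. At $\tau=2/\sigma_3$ we have
$g_3^\pm=0<g$. The differences $g_1^\pm-g_2^\pm$ are rational in $\tau$, and their behavior as $\tau\to0$
shows that they do not vanish identically. We can thus choose $\tau$ near $2/\sigma_3$, and a sign
$\varepsilon$, such that $g=g_1^\varepsilon>g_2^\varepsilon$ after possibly exchanging the labels $1$ and $2$.

If $\|J_\varepsilon\|_2\le g$, then $v_1$ maximizes $\|J_\varepsilon v\|_2/\|v\|_2$, so
$J_\varepsilon^TJ_\varepsilon v_1=g^2v_1$. Multiplying by $v_2^T$ gives $g(g-g_2^\varepsilon)v_2^Tv_1=0$,
which is false. Hence some unit vector $v$ has $\|J_\varepsilon v\|_2>g$. Take $\cE_0=0$ and
$\cE_{2k}=\varepsilon^kv$ for $k\ge1$. By \eqref{rec}, the vectors $Z_k=\varepsilon^k\tE_{2k}$ do not depend
on $N_c$ and satisfy
\[
  Z_k=\varepsilon\Psi^\Delta Z_{k-1}+(\Psi^2-\Psi^\Delta)\Psi^2v,\qquad k\ge3.
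\]
Since $\Psi^\Delta$ has spectral radius less than one, $Z_k\to J_\varepsilon v$. Consequently
$\|\tE_C\|_2/\|\cE_C\|_2\to\|J_\varepsilon v\|_2>g$ as $N_c\to\infty$.
\end{proof}

Unitary diagonalizability is thus an assumption, as it is described in \cite{YPZWST}, and does not follow
from the discretization. When it fails, the mass-matrix bound of Theorem \ref{thm-err} and the Euclidean
bound of Remark \ref{rem-two} still apply.

\section{Conclusion}
\label{sec5}

We proved the two-level error and residual bounds of \cite{YSXBP}, with their original constant, for
Crank--Nicolson propagators built from SPD matrices on arbitrary temporal partitions. The error bound needs
one recurrence, one scalar inequality and the triangle inequality on initial segments of the time grid. Both
bounds hold in the mass-matrix norm, and in the Euclidean norm when the diagonalization is unitary. Apart
from stability, the form of the time integrator enters only through Lemma \ref{lem-sign}, which is therefore
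the inequality to examine for other one-step methods.

\begin{thebibliography}{99}

\bibitem{DKPS}
V.~A. Dobrev, Tz. Kolev, N.~A. Petersson and J.~B. Schroder,
Two-level convergence theory for multigrid reduction in time (MGRIT),
SIAM J. Sci. Comput., 39 (2017), S501--S527.

\bibitem{ER}
V.~J. Ervin and J.~P. Roop,
Variational formulation for the stationary fractional advection dispersion equation,
Numer. Methods Partial Differential Equations, 22 (2006), 558--576.

\bibitem{FFKMS}
R.~D. Falgout, S. Friedhoff, Tz.~V. Kolev, S.~P. MacLachlan and J.~B. Schroder,
Parallel time integration with multigrid,
SIAM J. Sci. Comput., 36 (2014), C635--C661.

\bibitem{GH}
M.~J. Gander and E. Hairer,
Nonlinear convergence analysis for the parareal algorithm,
in Domain Decomposition Methods in Science and Engineering XVII, Springer, 2008, 45--56.

\bibitem{GKZ}
M.~J. Gander, F. Kwok and H. Zhang,
Multigrid interpretations of the parareal algorithm leading to an overlapping variant and MGRIT,
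Comput. Vis. Sci., 19 (2018), 59--74.

\bibitem{GV}
M.~J. Gander and S. Vandewalle,
Analysis of the parareal time-parallel time-integration method,
SIAM J. Sci. Comput., 29 (2007), 556--578.

\bibitem{LMT}
J.-L. Lions, Y. Maday and G. Turinici,
R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel'',
C. R. Acad. Sci. Paris S\'er. I Math., 332 (2001), 661--668.

\bibitem{S}
B.~S. Southworth,
Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time,
SIAM J. Matrix Anal. Appl., 40 (2019), 564--608.

\bibitem{SMHD}
B.~S. Southworth, W. Mitchell, A. Hessenthaler and F. Danieli,
Tight two-level convergence of linear parareal and MGRIT: extensions and implications in practice,
arXiv:2010.11879, 2020.

\bibitem{YPZWST}
X.~Q. Yue, K.~J. Pan, J. Zhou, Z.~F. Weng, S. Shu and J. Tang,
A multigrid-reduction-in-time solver with a new two-level convergence for unsteady fractional Laplacian
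problems, arXiv:1906.06829, 2019.

\bibitem{YSXBP}
X.~Q. Yue, S. Shu, X.~W. Xu, W.~P. Bu and K.~J. Pan,
Parallel-in-time with fully finite element multigrid for 2-D space-fractional diffusion equations,
arXiv:1805.06688, 2018. Journal version: Comput. Math. Appl., 78 (2019), 3471--3484.

\end{thebibliography}

\end{document}
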